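\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cP}{\mathcal{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Sharp independence thresholds for multiple samples\\ with random membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Shin (2026) showed that when sampled units are independent, the observations from a group are iid and independent of the group's random size. We determine how far independence can be weakened to $k$-wise independence. Let $r_i$ be the smaller of the probabilities that unit $i$ does and does not belong to the group, and suppose that $\sum_i r_i=\infty$. For the group size after $n$ units together with a fixed number of observations, the conclusion holds asymptotically in total variation above the threshold $k=\sum_{i\le n}r_i(3-2r_i)$ and can fail below it, outside a window of order $(\sum_{i\le n}r_i)^{1/2}$. For a constant membership probability other than $1/2$, we find the exact limit of the worst-case error inside the window. For stratified sampling with quotas totalling $j$, it suffices that $(k-3j)/j^{1/2}\to\infty$, whatever the membership probabilities. The constant $3$ cannot be lowered, even for the marginal law of one nondegenerate observation.
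\end{abstract}

\section{Introduction}\label{intro}

When group membership is random, so are the size of each sample and the positions of its members. \citet{Shin2026} handles this by assuming that the units are independent and that units from the same group share a distribution, while leaving the membership probabilities free to vary. Proposition 2.1 of that paper shows that each sample is then iid, independent of its own size, and independent of the other samples. As a result, limit theorems pass from fixed to random sample sizes without the condition of \citet{Anscombe1952}.

We ask how much independence this requires. Units are \emph{$k$-wise independent} if any $k$ of them are independent. This is the natural assumption in situations such as the following:
\begin{enumerate}
\item A simulation generates its units from a $k$-wise independent hash function.
\item The units are the coordinates of a random row of an orthogonal array of strength $k$.
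\item Researchers are willing to rule out interactions among a limited number of units, but not among all of them.
\end{enumerate}

The answer has an explicit constant. Suppose each unit belongs to a given group with probability $p\in(0,1/2]$. Then the sample obtained from $n$ units is forced to behave as it does under independence once $k$ passes $np(3-2p)$. Below that point, the parity of the sample size can be almost fixed, or can almost reveal a fair binary first observation. For the $j$th observation alone to have the right distribution, the threshold is $(3-2p)j$.

Most earlier work on $k$-wise independent indicators concerns other features of their sum. For fair bits, its distribution function is within $O(k^{-1/2})$ of the binomial one \citep{Diakonikolas2010,Benjamini2012}, and this order is sharp \citep{Derksen2024}. The probability that all indicators equal one is studied by \citet{Benjamini2012}, \citet{Peled2011} and \citet{Berend2024}. Closest to our lower bounds are the classical $(n-1)$-wise independent fair bits with even sum, and the construction of \citet{Boppana2019}, which confines a sum of fair bits to a residue class modulo $b$ with $k$ of order $n/b^2$. \citet{Wang2026} and \citet{ChenHuang2026} bound, up to constant factors, the independence needed to select a nearly uniform subset by min-wise hashing. In survey sampling, \citet{Chen2026} shows that low-order inclusion probabilities do not determine asymptotic normality. We know of no earlier sharp threshold in total variation, even for the sum alone with a constant $p\ne1/2$.

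Our upper bounds use the sieve of \citet{Selberg1991}. The main new ingredient is an explicit construction that matches them. The proofs are collected in Appendix \ref{proofs}.

\section{Framework}\label{framework}

We keep the notation of \citet{Shin2026} where possible. Unit $i$ is $U_i=(Y_i,S_i)$, where $Y_i$ lies in a measurable space $M$ and $S_i\in\Xi=\{1,\ldots,\xi\}$ is its group, with $\xi\ge2$. Let $N_n^s=\sum_{i\le n}I\{S_i=s\}$, let $K_j^s$ be the index of the $j$th unit from group $s$, and let $Y_{(j)}^s=Y_{K_j^s}$. We write $[n]=\{1,\ldots,n\}$ and $\Phi$ for the standard normal distribution function. Distance always means total variation distance, the largest difference between the probabilities of an event.

\begin{assumption}\label{assumption}
(a) The units are $k$-wise independent for some $k\ge2$, (b) the law of $Y_i$ given $S_i=s$ is $\pi^s$ whenever $P(S_i=s)>0$, and (c) $\sum_iP(S_i=s)=\infty$ for every $s\in\Xi$.
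\end{assumption}

Given (a), Chebyshev's inequality and the Borel--Cantelli lemma show that (c) is equivalent to Shin's condition that $N_n^s\to\infty$ almost surely. Thus only the independence assumption has been weakened.

Fix marginal laws for the units that satisfy (b) and (c), and let $P_*$ be their product, with expectation $E_*$. Let $\cP_k$ be the set of laws on $(M\times\Xi)^{\mathbb{Z}^+}$ that agree with $P_*$ on every set of $k$ units. These are exactly the laws with the given marginals that satisfy (a). Under $P_*$, conditioning on the memberships shows that the $Y_{(j)}^s$ are independent with laws $\pi^s$, and are independent of the whole sequence $(S_i)$.

Now fix a group $s$ and drop it from the notation. Put
\[
p_i=P(S_i=s),\qquad r_i=\min\{p_i,1-p_i\},\qquad
\lambda_n=\sum_{i=1}^nr_i,\qquad \kappa_n=\sum_{i=1}^nr_i(3-2r_i).
\]
For $m\ge0$, let $\delta_{n,m}(k)$ be the supremum over $P\in\cP_k$ of the distance between the laws of
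\[
(N_n,Y_{(1)},\ldots,Y_{(m)})
\]
under $P$ and $P_*$. For $m=0$ this vector is just $N_n$.

\begin{proposition}\label{threshold}
Suppose $\lambda_n\to\infty$. Fix $m\ge0$, let $k_n\ge2$, and put $t_n=(k_n-\kappa_n)/\lambda_n^{1/2}$.

(a) If $t_n\to\infty$, then $\delta_{n,m}(k_n)\to0$. If in addition $p_i\le1/2$ for all $i$, the same holds with the entire sample $(N_n,Y_{(1)},\ldots,Y_{(N_n)})$ in place of the vector above.

(b) If $t_n\to-\infty$, there are $P_n\in\cP_{k_n}$ with $P_n(N_n\text{ is even})\to1$, and $\liminf_n\delta_{n,m}(k_n)\ge1/2$.

(c) Suppose $t_n\to-\infty$ and $\varphi:M\to\{-1,1\}$ is measurable with mean zero under $\pi$. Then there are $P_n\in\cP_{k_n}$ under which the membership sequence has exactly its $P_*$-law, the array of all observations from all groups has exactly its $P_*$-law, and yet
\[
P_n\big(\varphi(Y_{(1)})=(-1)^{N_n}\big)\to1.
\]
\end{proposition}

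A unit with deterministic membership has $r_i=0$ and contributes nothing to $\kappa_n$. The proposition therefore covers mixtures of deterministic and random membership.

When all $p_i\le1/2$, part (a) shows that every statistic of the sample has the same limiting distribution as under independence. The passage from fixed to random sizes in Proposition 2.2(d) of \citet{Shin2026} then remains valid. Part (c) shows that it can break down below the threshold, even with independent memberships and iid samples. Indeed, the statistic $(-1)^l\varphi(Y_{(1)})$ is a fair sign at every fixed sample size $l$, but at $l=N_n$ it tends to $1$ in probability.

For a constant membership probability, the transition can be described exactly.

\begin{proposition}\label{profile}
Suppose $p_i=p\in(0,1)\setminus\{1/2\}$ for all $i$, and put $r=\min\{p,1-p\}$. If
\[
\frac{k_n-nr(3-2r)}{(1-2r)\{nr(1-r)\}^{1/2}}\to t\in\mathbb{R},
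\]
then $\delta_{n,m}(k_n)\to\frac12\Phi(-t)$ for every fixed $m\ge0$.
\end{proposition}

With $m=0$, this gives the limiting largest distance between the binomial law and the law of a sum of $k_n$-wise independent Bernoulli variables. For $p=0.1$ and $n=10{,}000$, the centre of the transition is $k=2800$ and its scale is $24$. At $p=1/2$ we have $\kappa_n=n$, in agreement with the classical parity example.

The threshold is not the one that an $L^2$ calculation suggests. The orthogonal expansion of $(-1)^{N_n}$ under $P_*$ is concentrated near degree $4nr(1-r)$, which exceeds $\kappa_n$ when $r<1/2$. The difference arises because a probability density must be nonnegative.

\section{Application to stratified sampling}\label{stratified}

Suppose researchers set quotas $m_1,\ldots,m_\xi\ge0$ with total $j\ge1$, screen units in order, and keep the first $m_s$ units from each group $s$. Call
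\[
\big(K_l^s,Y_{(l)}^s:\ s\in\Xi,\ 1\le l\le m_s\big)
\]
the \emph{quota sample}. Under $P_*$ its observations form independent iid samples, as in Proposition 2.1(b) and (c) of \citet{Shin2026}. If a group is rare, the number of units screened can be arbitrarily large compared with $j$. The independence needed is nevertheless bounded in terms of $j$ alone.

\begin{proposition}\label{quota}
(a) Let $t\ge1$ and $k\ge3j+4tj^{1/2}+1$. For all marginal laws satisfying Assumption \ref{assumption}(b) and (c), and all $P\in\cP_k$, the laws of the quota sample under $P$ and $P_*$ are within distance $9/t^2$.

(b) Suppose $k_j\ge2$ and $(k_j-3j)/j^{1/2}$ is bounded above. For each $j\ge2$, give the whole quota to one group, with $p_i=1/j$ for all $i$. Then the supremum of this distance over $\cP_{k_j}$ has a positive lower limit as $j\to\infty$.
\end{proposition}

Hence the distance tends to zero uniformly over quotas, membership probabilities and joint laws if and only if $(k_j-3j)/j^{1/2}\to\infty$.

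One might hope that much less independence is needed if we discard the positions and only ask that a single observation have the correct marginal law. The next result shows that the leading constant is still $3$. For a fixed group, let $\rho_j(k)$ be the supremum over $\cP_k$ of the distance between the law of $Y_{(j)}$ and $\pi$.

\begin{proposition}\label{single}
Suppose $p_i=p\in(0,1)$ for all $i$, and $0<\pi(F)<1$ for some measurable $F\subset M$. Put $r=\min\{p,1-p\}$ and $c_*=r(3-2r)/p$. Let $k_j\ge2$ satisfy $k_j/j\to c$.

(a) If $c>c_*$, then $\rho_j(k_j)\to0$.

(b) If $c<c_*$, then $\liminf_j\rho_j(k_j)>0$.
\end{proposition}

For $p\le1/2$ we have $c_*=3-2p$. So for every $c<3$ there is a fixed $p$ for which $\lfloor cj\rfloor$-wise independence allows a nonvanishing bias in the $j$th observation.

\section{Discussion}

We have located the degree of independence at which the basic sampling properties in Shin's framework stop being guaranteed. In Proposition \ref{threshold}, both bounds are governed by the same random quantity. Each unit contributes $1$ to it if the less likely of its two membership outcomes occurs, and $2r_i$ otherwise. Its mean is $\kappa_n$, and its fluctuations produce the normal profile in Proposition \ref{profile}.

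The results are worst-case statements, and the laws in our examples depend on $n$ or $j$. They concern guarantees for arbitrary statistics; we do not claim that a particular statistic, such as the stratified mean, needs this much independence. We have not determined the exact profile for varying $p_i$, or the threshold for the joint law of three or more group sizes.

\appendix
\section{Proofs}\label{proofs}

Let $X_i=I\{S_i=s\}$ if $p_i\le1/2$ and $X_i=I\{S_i\ne s\}$ otherwise, so that $X_i$ has mean $r_i$. Put $q_i=1-r_i$. For a finite set $B$ of indices, write $U_B=(U_i)_{i\in B}$ and define
\[
\lambda_B=\sum_{i\in B}r_i,\qquad
\chi_B=(-1)^{\#\{i\in B:\,S_i=s\}},\qquad
D_B=\sum_{i\in B}\{X_i+2r_i(1-X_i)\}.
\]
Each summand of $D_B$ lies in $[0,1]$, and
\begin{equation}\label{moments}
E_*D_{[n]}=\kappa_n,\qquad \Var_*D_{[n]}=\sum_{i=1}^nr_iq_i(1-2r_i)^2\le\lambda_n.
\end{equation}

The lower bounds use a standard device: if $|h|\le1$ and $E_*(h\mid U_J)=0$ whenever $|J|\le k$, then $1+h$ is the $P_*$-density of a law in $\cP_k$. The first lemma constructs the function we need. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

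\begin{lemma}\label{construction}
There is a constant $C$, depending only on $\psi$, with the following property. For every finite $B$, integer $k\ge0$ and real $w>0$, there is a function $h$ of $(X_i)_{i\in B}$ with values in $[-1,1]$ such that $E_*(h\mid U_J)=0$ whenever $|J|\le k$, and
\[
\Big|h-\chi_B\,\psi\Big(\frac{D_B-k}{w}\Big)\Big|\le\frac{C\lambda_B}{w^3}\quad\text{everywhere}.
\]
\end{lemma}

\begin{proof}
Since $\chi_B$ and $\chi:=(-1)^{\sum_{i\in B}X_i}$ differ by a nonrandom sign, we may work with $\chi$. For complex $z$ with $|z|=1$, define
\[
f_i(z)=\begin{cases}-z&\text{if }X_i=1,\\[2pt]
\dfrac{q_i+r_iz}{q_i+r_iz^{-1}}&\text{if }X_i=0.\end{cases}
\qquad\text{Then}\qquad
E_*f_i(z)=\frac{q_i-r_i}{q_i+r_iz^{-1}}.
\]
When $r_i=1/2$, the two fractions are read as $z$ and $0$ respectively. We have $|f_i(z)|=1$. Expanding in $z^{-1}$ shows that $f_i$ is an absolutely convergent Laurent series with real coefficients and no power above $z^1$, while $E_*f_i$ has no power above $z^0$. Write
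\[
f(z)=\prod_{i\in B}f_i(z)=\sum_{l\le|B|}\alpha_lz^l.
\]
By independence, $E_*(f(z)\mid U_J)$ has no power above $z^{|J|}$. Thus $E_*(\alpha_l\mid U_J)=0$ for $l>|J|$, and the finite sum
\[
h_0=\sum_{k<l\le|B|}\psi\Big(\frac{l-k}{w}\Big)\alpha_l
\]
satisfies $E_*(h_0\mid U_J)=0$ whenever $|J|\le k$.

We next show that when $X_i=0$,
\begin{equation}\label{phase}
|f_i(e^{\ii\theta})-e^{2\ii r_i\theta}|\le r_i|\theta|^3\qquad(\theta\in\mathbb{R}).
\end{equation}
Let $b=E_*e^{\ii\theta(X_i-r_i)}=e^{-\ii r_i\theta}(q_i+r_ie^{\ii\theta})$. From $|\sin u-u|\le|u|^3/6$ and $E_*|X_i-r_i|^3\le r_i$ we get $|\operatorname{Im}b|\le r_i|\theta|^3/6$. If $|b|\ge1/2$, the left side of \eqref{phase} equals $|b/\bar b-1|=2|\operatorname{Im}b|/|b|$, and \eqref{phase} follows. If $|b|<1/2$, the bounds $|b|\ge1-2r_i$ and $|b|\ge|\cos(\theta/2)|$ force $r_i>1/4$ and $|\theta|>2$. The right side of \eqref{phase} then exceeds $2$, so it holds again.

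All factors have modulus one, so \eqref{phase} gives
\begin{equation}\label{product}
|f(e^{\ii\theta})-\chi e^{\ii\theta D_B}|\le\lambda_B|\theta|^3.
\end{equation}
The function $g(u)=\psi((u-k)/w)-\psi((u-|B|)/w)$ is smooth with compact support, and equals $\psi((u-k)/w)$ for $u\le|B|$. Write $g(u)=\int\hat g(\theta)e^{\ii u\theta}d\theta$. By scaling,
\[
\int|\theta|^3|\hat g(\theta)|\,d\theta\le C_0w^{-3},\qquad C_0=2\int|\widehat{\psi'''}(\theta)|\,d\theta<\infty.
\]
By absolute convergence, $h_0=\sum_lg(l)\alpha_l=\int\hat g(\theta)f(e^{\ii\theta})d\theta$. Hence \eqref{product} yields $|h_0-\chi g(D_B)|\le\epsilon$, where $\epsilon=C_0\lambda_B/w^3$. Since $D_B\le|B|$, we have $g(D_B)=\psi((D_B-k)/w)\in[0,1]$. The function $h=h_0/(1+\epsilon)$ has the required properties with $C=2C_0$.
\end{proof}

The upper bounds use the following polynomials. For $i\in B$, let $Z_i\in\{0,1\}$ be a function of $U_i$ with mean $a_i$. Put $b_i=1-a_i$, $T_B=\sum_{i\in B}Z_i$ and $\sigma_B^2=\sum_{i\in B}a_ib_i$. For a real sequence $c$, define
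\[
R_c^B(z)=\sum_{L\subset B}c(|L|)\prod_{i\in L}(a_i-z_i)\prod_{i\in B\setminus L}b_i,
\qquad \nabla c(v)=c(v)-c(v+1).
\]
If $c$ vanishes above $d$, then $R_c^B$ has degree at most $d$. Moreover,
\begin{equation}\label{identities}
R_c^B(0)=E_*c(T_B),\qquad
R_c^B\big|_{z_i=1}=b_iR_{\nabla c}^{B\setminus\{i\}},\qquad
E_*[R_c^B(Z)^2]=E_*[c(T_B)^2]\prod_{i\in B}b_i.
\end{equation}
The first two identities follow by substitution, and the third from the orthogonality of the products $\prod_{i\in L}(a_i-Z_i)$.

The cases $\ell=1$ and $\ell=2$ of the next lemma are versions of the upper and lower sieves of \citet{Selberg1991}. See \citet{Brady2017} for refinements in Selberg's model problem, and Theorem 23 of \citet{Benjamini2012} for a closely related upper bound.

\begin{lemma}\label{sieve}
Let $A$ be a finite set disjoint from $B$, and let $G$ be an event determined by $U_A$. Suppose the integer $\ell\ge1$ and the real number $d>E_*T_B$ satisfy $|A|+2d+\ell-1\le k$. Then for all $P\in\cP_k$,
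\[
(-1)^\ell\{P_*(G,T_B=0)-P(G,T_B=0)\}\le\epsilon P_*(G,T_B=0),
\qquad \epsilon=\frac{\ell!\,\sigma_B^{2\ell}}{\{E_*(d-T_B)_+^\ell\}^2}.
\]
If $\ell=2$ and $d\ge E_*T_B+u$ with $u>0$, then $\epsilon\le2\sigma_B^4/u^4$.
\end{lemma}

\begin{proof}
Take $c(v)=(d-v)_+^\ell$ and $R=R_c^B$. Then $R(0)>0$. Also $|\nabla^\ell c|\le\ell!$, because the $(\ell-1)$th derivative of $c$ is Lipschitz with constant $\ell!$. Put
\[
Q=\frac{R(Z)^2}{R(0)^2}\prod_{v=1}^{\ell-1}\Big(1-\frac{T_B}{v}\Big),
\qquad \Delta=(-1)^\ell(I\{T_B=0\}-Q).
\]
We have $\Delta=0$ if $T_B<\ell$, and $\Delta=\binom{T_B-1}{\ell-1}R(Z)^2/R(0)^2$ otherwise. Hence
\[
0\le\Delta\le\binom{T_B}{\ell}\frac{R(Z)^2}{R(0)^2}.
\]
Write $\binom{T_B}{\ell}=\sum_J\prod_{i\in J}Z_i$, where $J$ runs over the subsets of $B$ of size $\ell$. By \eqref{identities},
\[
E_*\Big[\binom{T_B}{\ell}R(Z)^2\Big]
=\Big(\prod_{i\in B}b_i\Big)\sum_J\Big(\prod_{i\in J}a_ib_i\Big)E_*\big[\{\nabla^\ell c(T_{B\setminus J})\}^2\big]
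\le P_*(T_B=0)\,\ell!\,\sigma_B^{2\ell}.
\]
Thus $E_*\Delta\le\epsilon P_*(T_B=0)$.

The variable $I_GQ$ is a sum of bounded functions of at most $k$ units each, so it has the same mean under $P$ and $P_*$. The left side of the claimed inequality therefore equals $E_*(I_G\Delta)-E_P(I_G\Delta)$, which is at most $P_*(G)E_*\Delta$. The last assertion follows from Jensen's inequality.
\end{proof}

We record two elementary facts about distance. First, suppose $E_1,E_2,\ldots$ are disjoint events, and $P(E\cap E_v)\ge(1-\epsilon)P_*(E\cap E_v)$ for all $v$ and all $E$ in some $\sigma$-algebra. Summing over $v$ shows that the distance between $P$ and $P_*$ on that $\sigma$-algebra is at most
\begin{equation}\label{cover}
\epsilon+1-P_*\Big(\bigcup_vE_v\Big).
\end{equation}

Second, let $n_0<\min\{n,k\}$. Let $\delta'$ be the largest distance of the law of $N_n-N_{n_0}$ from its $P_*$-law when $(X_i)_{n_0<i\le n}$ is $(k-n_0)$-wise independent with the given means. Then
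\begin{equation}\label{reduce}
\delta_{n,m}(k)\le\delta'+P_*(N_{n_0}<m).
\end{equation}
Indeed, under $P\in\cP_k$ the vector $U_{[n_0]}$ has its $P_*$-law. Conditionally on it, $(X_i)_{n_0<i\le n}$ is almost surely $(k-n_0)$-wise independent with the given means. So the two laws of $(U_{[n_0]},N_n-N_{n_0})$ are within $\delta'$. On $\{N_{n_0}\ge m\}$, this pair determines $(N_n,Y_{(1)},\ldots,Y_{(m)})$, which proves \eqref{reduce}.

\begin{proof}[Proof of Proposition \ref{threshold}]
(a) Fix $n_0\ge0$. Put $B_0=[n]\setminus[n_0]$ and $u=t_n\lambda_n^{1/2}/4$, and consider any $(k_n-n_0)$-wise independent law. For $A\subset B_0$, let $E_A$ be the event that $\{i\in B_0:X_i=1\}=A$. Apply Lemma \ref{sieve} with
\[
B=B_0\setminus A,\qquad Z_i=X_i,\qquad \ell=2,\qquad d=\lambda_B+u,
\]
and $G=\{X_i=1\text{ for all }i\in A\}$. On $E_A$ we have $|A|+2d+1=D_{B_0}+2u+1$, and $D_{B_0}\le D_{[n]}$. By \eqref{cover}, the law of $(X_i)_{i\in B_0}$ is within
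\[
\frac{2\lambda_n^2}{u^4}+P_*\big(D_{[n]}>k_n-n_0-2u-1\big)
\]
of its $P_*$-law. This tends to zero by \eqref{moments} and Chebyshev's inequality. Now \eqref{reduce} gives $\limsup_n\delta_{n,m}(k_n)\le P_*(N_{n_0}<m)$, and we let $n_0\to\infty$.

If all $p_i\le1/2$, take $n_0=0$. On $E_A$ the entire sample is determined by $U_A$. Any event concerning it can therefore be included in $G$, and the same bound applies.

(b) Take $h$ from Lemma \ref{construction} with $B=[n]$, $k=k_n$ and $w=\lambda_n^{1/2}$. By \eqref{moments}, $P_*(D_{[n]}\ge k_n+w)\to1$, so $E_*|h-(-1)^{N_n}|\to0$. Let $P_n$ have density $1+h$. Then $P_n\in\cP_{k_n}$ and $P_n(N_n\text{ is odd})\to0$. On the other hand,
\[
|E_*(-1)^{N_n}|=\prod_{i\le n}(1-2r_i)\le e^{-2\lambda_n},
\]
so $P_*(N_n\text{ is odd})\to1/2$.

(c) Let $n_0=\lfloor\lambda_n^{1/2}\rfloor$. Take $h$ from Lemma \ref{construction} with $B=[n]\setminus[n_0]$, $k=k_n$ and $w=\lambda_n^{1/2}$. Since $D_B\ge D_{[n]}-n_0$, we again have $E_*|h-\chi_B|\to0$. Put
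\[
V=(-1)^{N_{n_0}}I\{N_{n_0}\ge1\},\qquad \frac{dP_n}{dP_*}=1+\varphi(Y_{(1)})Vh.
\]
The factor $\varphi(Y_{(1)})V$ depends only on $U_{[n_0]}$, and $h$ only on $U_B$. The conditional mean of their product given any $k_n$ units therefore factorizes and vanishes, so $P_n\in\cP_{k_n}$.

Under $P_*$, the array of observations is independent of the memberships, and $Vh$ is a function of the memberships. Both $E_*\varphi(Y_{(1)})$ and $E_*(Vh)=E_*V\,E_*h$ are zero. The density thus has conditional mean one given the memberships, and also given the array, so both laws are preserved. Finally, $\varphi(Y_{(1)})Vh-\varphi(Y_{(1)})(-1)^{N_n}\to0$ in $L^1(P_*)$. Hence the event $\{\varphi(Y_{(1)})(-1)^{N_n}=-1\}$ has $P_n$-probability tending to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{profile}]
Write $q=1-r$ and $\sigma=(nrq)^{1/2}$, and let $W$ be standard normal with density $\phi$.

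For the lower bound, take $h$ from Lemma \ref{construction} with $B=[n]$, $k=k_n$ and $w=n^{5/12}$, and let $P$ have density $1+h$. Since $n/w^3\to0$ and $w/\sigma\to0$, the central limit theorem and \eqref{moments} give
\[
E_P(-1)^{N_n}-E_*(-1)^{N_n}=E_*\psi\Big(\frac{D_{[n]}-k_n}{w}\Big)+o(1)\to\Phi(-t).
\]
Hence $\liminf_n\delta_{n,m}(k_n)\ge\Phi(-t)/2$.

For the upper bound, note that subtracting a fixed $n_0$ from both $n$ and $k_n$ does not change $t$. By \eqref{reduce}, it suffices to treat $m=0$. Let $\mu(x)$ and $\beta(x)$ be the probabilities of $\{\sum_{i\le n}X_i=x\}$ under $P\in\cP_{k_n}$ and $P_*$ respectively. Fix $H,\eta>0$ and write $x=nr+y\sigma$, so that
\begin{equation}\label{cost}
x+2(n-x)r=\kappa_n+(1-2r)y\sigma.
\end{equation}
We claim that, uniformly over $P\in\cP_{k_n}$ and $|y|\le H$,
\begin{align}
\mu(x)&=(1+o(1))\beta(x)\quad\text{if }y\le t-\eta,\label{one}\\
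\mu(x)&\le(2+o(1))\beta(x).\label{two}
\end{align}
Since $\mu(x)\ge0$, \eqref{two} implies $|\mu(x)-\beta(x)|\le(1+o(1))\beta(x)$. By pairwise independence, both laws give mass at most $H^{-2}$ to $|y|>H$. The claims therefore yield
\[
\frac12\sum_x|\mu(x)-\beta(x)|\le\frac12\Phi(-t+\eta)+H^{-2}+o(1),
\]
and the result follows on letting $\eta\to0$ and $H\to\infty$.

To prove \eqref{one}, fix $\ell$ and put $a=(1-2r)\eta/4$. For each $A\subset[n]$ of size $x$, apply Lemma \ref{sieve} with $B=[n]\setminus A$, $Z_i=X_i$, $G=\{X_i=1\text{ for all }i\in A\}$ and $d=(n-x)r+a\sigma_B$. By \eqref{cost} and $\sigma_B\le\sigma$, we have $x+2d+\ell-1\le k_n$ for large $n$. Since $n-x\to\infty$ uniformly, the central limit theorem and Fatou's lemma show that the relative error in Lemma \ref{sieve} has upper limit at most
\[
\epsilon_\ell=\frac{\ell!}{\{E(a+W)_+^\ell\}^2}.
\]
For $\ell\ge a^2$, restricting to $\ell^{1/2}\le a+W\le\ell^{1/2}+a/2$ gives
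\[
E(a+W)_+^\ell\ge\frac a2\,\ell^{\ell/2}\phi\Big(\ell^{1/2}-\frac a2\Big).
\]
By Stirling's formula, $\epsilon_\ell=O(\ell^{1/2}e^{-a\sqrt{\ell}})\to0$. Sum over $A$. Large even $\ell$ gives the lower bound in \eqref{one}, and large odd $\ell$ gives the upper bound.

To prove \eqref{two}, put $L=H+|t|+1$. Fix $\ell$ and a smooth function $\gamma$ with compact support in $(-\infty,-L)$ and $E\gamma^{(\ell)}(W)\ne0$. Let
\[
n'=n-x+\ell,\qquad \tau=(n'rq)^{1/2},\qquad c(v)=\gamma\Big(\frac{v-n'r}{\tau}\Big),
\]
and, with $Z_i=X_i$, consider the nonnegative polynomial
\[
Q=\sum_{A\subset[n],\ |A|=x-\ell}\Big(\prod_{i\in A}X_i\Big)R_c^{[n]\setminus A}(X)^2.
\]
For large $n$ we have $\tau\ge\sigma/2$. By \eqref{cost}, the degree of $Q$ is then at most
\[
x-\ell+2(n'r-L\tau)\le\kappa_n+(H-L)\sigma\le k_n.
\]
Let $T$ and $T'$ be binomial with success probability $r$ and with $n'$ and $n-x$ trials respectively. By \eqref{identities},
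\[
E_PQ=E_*Q=\binom n{x-\ell}r^{x-\ell}q^{n'}E[c(T)^2],
\]
while $Q=\binom x\ell q^{2\ell}\{E\nabla^\ell c(T')\}^2$ on $\{\sum_{i\le n}X_i=x\}$. Using $Q\ge0$ and $\binom nx\binom x\ell=\binom n{x-\ell}\binom{n'}\ell$, we obtain
\[
\frac{\mu(x)}{\beta(x)}\le
\frac{E[c(T)^2]}{\binom{n'}\ell(rq)^\ell\{E\nabla^\ell c(T')\}^2}
\longrightarrow\frac{\ell!\,E[\gamma(W)^2]}{\{E\gamma^{(\ell)}(W)\}^2}.
\]
The convergence is uniform over $|y|\le H$. It follows from the central limit theorem and the uniform expansion $\tau^\ell\nabla^\ell c(v)=(-1)^\ell\gamma^{(\ell)}((v-n'r)/\tau)+O(1/\tau)$.

Integration by parts gives $E\gamma^{(\ell)}(W)=E[\gamma(W)\He_\ell(W)]$, where $\He_\ell$ is the monic Hermite polynomial for the weight $\phi$. Let $\gamma$ approach $\He_\ell I_{(-\infty,-L)}$ in $L^2(\phi)$. The limit above then approaches
\[
\Big(\int_{-\infty}^{-L}\frac{\He_\ell(v)^2\phi(v)}{\ell!}\,dv\Big)^{-1}.
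\]
The integrand is an even probability density on $\mathbb{R}$, and it is $O(\ell^{-1/2})$ uniformly on bounded intervals \citep[Section 8.22]{Szego1975}. Since $L$ does not depend on $\ell$, the last display tends to $2$ as $\ell\to\infty$. This proves \eqref{two}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{quota}]
(a) Let $O_i$ be the set of groups whose quotas are not filled by the first $i-1$ units. Unit $i$ is kept exactly when $S_i\in O_i$. Put $a_i=\sum_{s\in O_i}P(S_i=s)$ and $\Lambda=\sum_ia_i$. Under $P_*$, the sums $\sum_{i\le n}(I\{S_i\in O_i\}-a_i)$ form a martingale, with second moments at most
\[
E_*\sum_{i\le n}a_i=E_*\sum_{i\le n}I\{S_i\in O_i\}\le j.
\]
The martingale converges almost surely to $j-\Lambda$, so $E_*(j-\Lambda)^2\le j$. With $u=tj^{1/2}$, this gives $P_*(\Lambda>j+u)\le t^{-2}$.

Now fix possible values of all the positions $K_l^s$ in the quota sample. They determine the set $A$ of $j$ kept units, the groups of these units, all the sets $O_i$, and $\Lambda$. These positions occur exactly when the units in $A$ have the prescribed groups and $Z_i:=I\{S_i\in O_i\}$ is zero for every $i\in B:=[\max A]\setminus A$. Here the sets $O_i$ are held fixed, so $Z_i$ is a function of $U_i$. The intersection of this event with any event concerning the quota sample has the form $G\cap\{T_B=0\}$, with $G$ determined by $U_A$.

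If $\Lambda\le j+u$, then $\sigma_B^2\le E_*T_B\le j+u$. Lemma \ref{sieve} applies with $\ell=2$ and $d=j+2u$, because $j+2d+1=3j+4u+1\le k$. Its relative error is at most $2(j+u)^2/u^4\le8/t^2$. By \eqref{cover}, the distance is at most $9/t^2$.

(b) Choose $t\ge0$ with $k_j\le3j+tj^{1/2}$ for all $j$. Put
\[
n=\lceil j^2+(t+2)j^{3/2}\rceil,\qquad G=\{j-j^{1/2}\le N_n<j\}.
\]
By the central limit theorem, $P_*(G)\to\Phi(-t-2)-\Phi(-t-3)>0$. On $G$,
\[
D_{[n]}=N_n+\frac{2(n-N_n)}{j}\ge3j+(2t+3)j^{1/2}-2\ge k_j+j^{1/2}.
\]
Take $h$ from Lemma \ref{construction} with $B=[n]$, $k=k_j$ and $w=j^{1/2}$. Since $\lambda_n\sim j$, we have $h=(-1)^{N_n}+O(j^{-1/2})$ on $G$. The density $1+h$ therefore changes the mean of $(-1)^{N_n}I_G$ by $P_*(G)+o(1)$. This variable is bounded by one and is a function of $K_1,\ldots,K_j$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{single}]
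(a) Partition the sample space according to the value $n$ of $K_j$ and the set $A=\{i<n:X_i=1\}$. Put $B=[n-1]\setminus A$ and $Z_i=X_i$. The intersection of such a cell with an event concerning $Y_{(j)}$ has the form $G\cap\{T_B=0\}$, with $G$ determined by $U_{A\cup\{n\}}$.

Let $u=j^{2/3}$. On cells with $n\le2j/p$ and $D_{[n-1]}+2u+2\le k_j$, Lemma \ref{sieve} applies with $\ell=2$ and $d=\lambda_B+u$. Its relative error is at most $2n^2/u^4=O(j^{-2/3})$. Under $P_*$, the strong law gives $K_j/j\to1/p$ and $D_{[K_j-1]}/j\to c_*<c$. These cells therefore have total $P_*$-probability tending to one, and \eqref{cover} completes the proof.

(b) Choose $\eta>0$ with $cp+2\eta<r(3-2r)$. Let $n=\lfloor j/p-j^{2/3}\rfloor$, so that $P_*(N_n<j)\to1$ and $n\ge j$ for large $j$. Let $\nu$ be an odd integer with $\nu/n\to\eta$. Take $h$ from Lemma \ref{construction} with $B=[n]$, $k=k_j+2\nu$ and $w=n^{1/2}$. By \eqref{moments} and the choice of $\eta$,
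\begin{equation}\label{parity}
E_*|h-(-1)^{N_n}|\to0.
\end{equation}

Let $\mathsf{T}_\nu$ be the Chebyshev polynomial of degree $\nu$. It is odd, is bounded by one on $[-1,1]$, and satisfies $|\mathsf{T}_\nu'(0)|=\nu$. Hence
\[
g(y)=\Big\{\frac{\mathsf{T}_\nu(y/n)}{\nu y/n}\Big\}^2
\]
is a polynomial of degree less than $2\nu$ with $g(0)=1$ and $0\le g(y)\le(n/\nu)^2y^{-2}$ for $0<|y|\le n$. Its sum over the integers in $[-n,n]$ is at most $C_j:=1+4(n/\nu)^2$.

Put $\varphi=I_F-\pi(F)$. Let $\varphi_1,\varphi_2,\ldots$ be the values of $\varphi$ at the successive observations from the group after time $n$. Under $P_*$ they are iid with mean zero and variance $v=\pi(F)\{1-\pi(F)\}>0$, and they are independent of $U_{[n]}$. On $\{N_n<j\}$ we have $\varphi(Y_{(j)})=\varphi_{j-N_n}$. Define
\[
V=\frac1{C_j}\sum_{x=0}^{j-1}(-1)^x\varphi_{j-x}\,g(N_n-x),\qquad \frac{dP}{dP_*}=1+Vh.
\]
Then $|V|\le1$. Conditionally on the units after time $n$, the product of $V$ with a bounded function of $k_j$ units is a sum of functions of at most $k_j+2\nu$ of the first $n$ units each. It is therefore orthogonal to $h$, and so $P\in\cP_{k_j}$.

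By \eqref{parity},
\begin{align*}
P(Y_{(j)}\in F)-\pi(F)&=E_*[Vh\,\varphi(Y_{(j)})]\\
&=E_*\big[V(-1)^{N_n}\varphi_{j-N_n}I\{N_n<j\}\big]+o(1).
\end{align*}
Conditionally on $N_n$, only the term $x=N_n$ of $V$ contributes to the last expectation. It therefore equals $vP_*(N_n<j)/C_j$, which tends to $v/(1+4\eta^{-2})>0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Anscombe(1952)]{Anscombe1952}
Anscombe, F.~J. (1952). Large-sample theory of sequential estimation. \emph{Proceedings of the Cambridge Philosophical Society}, 48:600--607.

\bibitem[Benjamini et~al.(2012)]{Benjamini2012}
Benjamini, I., Gurel-Gurevich, O., and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

\bibitem[Berend et~al.(2024)]{Berend2024}
Berend, D., Ernst, P.~A., Kontorovich, A., and Kumar, R. (2024). Exact expressions for the maximal probability that all $k$-wise independent bits are 1. arXiv:2407.18688.

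\bibitem[Boppana et~al.(2019)]{Boppana2019}
Boppana, R., H{\aa}stad, J., Lee, C.~H., and Viola, E. (2019). Bounded independence versus symmetric tests. \emph{ACM Transactions on Computation Theory}, 11(4).

\bibitem[Brady(2017)]{Brady2017}
Brady, Z.~E. (2017). \emph{Sieves and Iteration Rules}. PhD thesis, Stanford University.

\bibitem[Chen(2026)]{Chen2026}
Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.

\bibitem[Chen et~al.(2026)]{ChenHuang2026}
Chen, X., Huang, S., Li, X., and Wang, H. (2026). Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157.

\bibitem[Derksen et~al.(2024)]{Derksen2024}
Derksen, H., Ivanov, P., Lee, C.~H., and Viola, E. (2024). Pseudorandomness, symmetry, smoothing: II. arXiv:2407.12110.

\bibitem[Diakonikolas et~al.(2010)]{Diakonikolas2010}
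Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R.~A., and Viola, E. (2010). Bounded independence fools halfspaces. \emph{SIAM Journal on Computing}, 39(8):3441--3462.

\bibitem[Peled et~al.(2011)]{Peled2011}
Peled, R., Yadin, A., and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures \& Algorithms}, 38(4):502--525.

\bibitem[Selberg(1991)]{Selberg1991}
Selberg, A. (1991). Lectures on sieves. In \emph{Collected Papers}, volume II. Springer.

\bibitem[Shin(2026)]{Shin2026}
Shin, H.-Y. (2026). Asymptotic theory for multiple samples with flexible random membership. arXiv:2602.24219.

\bibitem[Szeg\H{o}(1975)]{Szego1975}
Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}. American Mathematical Society, 4th edition.

\bibitem[Wang(2026)]{Wang2026}
Wang, H. (2026). Limited independence suffices for large-$k$ min-wise hashing. arXiv:2607.10255.

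\end{thebibliography}

\end{document}
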